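# Instability Results & Depth Bounds for Layer-wise Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy layer-wise training can discover compact deep networks: the Gadgetron of Abernethy, Kulesza, and Telgarsky classifies $n$ evenly spaced points with alternating labels using $O(\log n)$ layers. This note asks whether that success survives when the spacing is only almost even, and shows that it does not. For any fixed $\varepsilon>0$, the points can be moved by at most $\varepsilon$ times their spacing so that the original network still classifies them, yet a constant number of greedy steps does irreparable harm. The learned features separate the classes better than the input did, but any ReLU network that classifies them needs $\Omega(\sqrt n)$ parameters. Larger gadgets do not help. For sawtooth gadgets of sufficiently large constant size and a fixed tie-breaking order, the worst-case number of steps is $\Theta(n/\log n)$, whereas polynomially small perturbations are harmless.

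## 1 Overview

The *$k$-ap* consists of the $n:=2^k+1$ points $p/2^k$, $0\le p\le 2^k$, with labels $p \bmod 2$. It is classified perfectly by $f_{\rm m}^k$, the $k$-fold composition of the *mirror map* $f_{\rm m}(x):=\min\{2x,2-2x\}$ on $[0,1]$, while flat networks need exponentially many nodes [1, 2]. An *$\varepsilon$-perturbation* of the $k$-ap moves each point within $[0,1]$ by at most $\varepsilon2^{-k}$ and keeps its label. Throughout, $0<\varepsilon<1/2$, so $f_{\rm m}^k$ still has classification error $\mathcal R_{\rm z}=0$.

For labeled data $S\subset\mathbb R$, let $\operatorname{gap}(S)$ be the least distance between differently labeled points, and put $q(S):=\operatorname{diam}(S)/\operatorname{gap}(S)$. The Gadgetron [1] starts from the identity $F_0$. In epoch $j$ it sets $F_j:=L_j\circ F_{j-1}$, choosing the *gadget* $L_j$ to minimize
$$Q_1(F_j;S):=1/\operatorname{gap}(F_j(S))\qquad\text{subject to}\qquad F_j(S)\subseteq[0,1].$$

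Two kinds of gadget class will be used.

- $\mathcal N:=\mathcal N(\sigma_{\rm R};(2,1))$ is the class from [1], in which two ReLU nodes feed a third. For this class set $t:=2$.
- $\mathcal S_t$, for $t\ge2$ a power of two, consists of all continuous *$t$-sawtooth* functions, meaning those with at most $t$ affine pieces.

Constants, including $C$, depend only on $t$ unless $\varepsilon$ is declared fixed.

With class $\mathcal N$, the Gadgetron fits the $k$-ap in $k$ epochs [1, Lemma 3.1]. There is good reason to expect the same after a small perturbation. Indeed, $Q_1(f_{\rm m}^j;S)\le 2^{k-j}/(1-2\varepsilon)$, while any $j$ gadgets from $\mathcal N$ give at most $2^j$ monotone pieces and hence $Q_1\ge2^{k-j}$. The mirror maps thus remain nearly optimal for the greedy objective at every depth. Nevertheless, optimizing that objective exactly leads to exponentially larger networks.

**Theorem 1.1** (Representation result). *Fix any of the above gadget classes, and let $k\ge C/\varepsilon$. There exist an $\varepsilon$-perturbation of the $k$-ap and an integer $J\le C/\varepsilon$ such that the following holds however ties are broken. The objective $Q_1$ decreases in each of the first $J$ epochs, and yet every ReLU network $g$, of any width and depth, with at most $2^{k/2-C/\varepsilon}$ parameters satisfies*
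$$\mathcal R_{\rm z}(g\circ F_J)\ge 2^{-C/\varepsilon}.$$
*The error bound becomes $1/6$ if each point may be repeated up to $2^{C/\varepsilon}$ times. Moreover, for the class $\mathcal N$, each of the $J$ learned gadgets is within $O(2^{J-k})$ of $f_{\rm m}$ or $1-f_{\rm m}$ on the data.*

For fixed $\varepsilon$, then, freezing a constant number of almost correct layers raises the required size from $O(\log n)$ to $\Omega(\sqrt n)$. This is the largest possible loss up to logarithmic factors, since $\tilde O(\sqrt n)$ parameters fit arbitrary labels on polynomially separated points [3]. The loss is exponential in $k$ even for $\varepsilon$ of order $1/k$.

Layer-wise training often works well in practice [4, 5], and several explanations have been offered for its failures.

- Wang et al. [6] give experimental evidence that greedy layers discard information about the label. Here none is discarded. What is lost is usable information, in the spirit of Xu et al. [7].
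- Barak et al. [8] construct a parity example in which layer-by-layer training receives no gradient signal. Here the objective gives a strong signal in every epoch.
- Closest in spirit, Allen-Zhu and Li [9] argue that small errors in lower layers must be corrected as higher layers are trained, and prove that joint training does so in a hierarchical model with quadratic activations. Theorem 1.1 is an unconditional lower bound supporting their principle for ReLU networks, and it holds however the later layers are chosen.

The second result determines how long the algorithm runs. Let $T$ be the first epoch after which a threshold separates the labels.

**Theorem 1.2** (Algorithmic guarantee). *Fix $\varepsilon$, and consider the worst case of $T$ over $\varepsilon$-perturbations of the $k$-ap.*

1. *It is $\Omega(\sqrt n)$ under any tie-breaking, and $\Omega(n/\log n)$ if ties are broken by a fixed order.*
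2. *It is $O(n)$ for $\mathcal N$, $\mathcal S_4$ and $\mathcal S_8$, and $O(n/\log n)$ for $\mathcal S_t$ with $t\ge16$.*

*In contrast, for $\mathcal S_t$ with $t\ge4$, every perturbation with $\varepsilon\le2^{-C\sqrt{k\log k}}$ has $T\le\log_tn+O(1)$.*

For these sawtooth gadgets, the transition from logarithmic to polynomial depth therefore occurs at $\varepsilon=n^{-o(1)}$. Its exact location between $2^{-C\sqrt{k\log k}}$ and $C/k$ is left open. So are the stability statement for $\mathcal N$, random perturbations, and the averaged objectives $Q_2$ and $Q_3$ of [1]. All proofs appear in the appendices.

## 2 Representation results

The lower bound rests on one observation: $Q_1$ aligns the worst-placed points of the two halves of the data, and this need not align the underlying grids.

Measure length in units of the spacing, and suppose the mapped data form clusters occupying $[i,i+w]$, with labels alternating in $i$. Suppose also that some clusters are displaced to the right by $h+c$ and others to the left by $h$, where $c\ll h\ll\varepsilon$. Consider a fold that reflects one half by $x\mapsto2r+\omega-x$, with $r$ an integer. Two right-displaced clusters that become neighbors leave a gap of $1+\omega-2(w+h+c)$, and two left-displaced clusters leave a gap of $1-\omega-2h$. If both kinds of pair occur for every $r$, the best choice is $\omega=w+c$. The clusters then widen by $c$.

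These errors add up. After $O(1/\varepsilon)$ epochs, typical gaps have length only $4h$. The midpoint of such a gap can be reached from either side by a displacement of $2h$, so the perturbation decides which label appears there.

**Lemma 2.1.** *If $k\ge C/\varepsilon$, there exist $J\le C/\varepsilon$, $N\ge2^{k-C/\varepsilon}$, distinct points $\xi_1,\dots,\xi_N\in[0,1]$, and $\varepsilon$-perturbations $S(b)$ for $b\in\{0,1\}^N$, with the following property. In every run on $S(b)$, either $F_J(S(b))$ or its reflection about $1/2$ contains $\xi_\nu$ with label $b_\nu$ for all $\nu$.*

The proof has two difficulties. First, displacements meant for different epochs must neither accumulate on one point nor interfere. Second, the algorithm must not escape by folding elsewhere, using unequal slopes, or flattening part of the line. Appendix A handles the first with a periodic coloring, and the second by identifying the exact minimizer in every epoch. Theorem 1.1 then follows because small networks cannot shatter the points $\xi_\nu$.

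## 3 Algorithm

On finite data, the value vectors of each gadget class form a finite union of polyhedra, so minimizers of $Q_1$ exist. Say that ties are broken *by a fixed order* if the algorithm takes the first minimizing parameter vector in an order that does not depend on the data, for instance by norm and then lexicographically.

Even when no large fold is available, two modest moves remain. A three-node gadget can send the leftmost run of equal labels onto the third run. A larger gadget can overlay two windows that carry nearly the same pattern, and such windows of logarithmic length always exist, as in Lempel–Ziv parsing [10].

### 3.1 Guarantees

These moves give a guarantee for all noiseless data on the line.

**Lemma 3.1.** *Let $S\subset\mathbb R$ be finite, with both labels present and $\operatorname{gap}(S)>0$. Then $T\le q(S)$ for $\mathcal N$ and for $\mathcal S_t$ with $t\ge4$. If $t\ge16$, then $T=O(q(S)/\log(2q(S)))$.*

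A logarithmic epoch count for $Q_2$ and general data is stated, with a proof sketch, in [1, Lemma 3.2]. That count cannot hold as stated. It would fit every labeling of $n$ evenly spaced points with $O(\log n)$ parameters, whereas a ReLU architecture with $W$ parameters has VC dimension $O(W^2)$ [11].

The matching lower bound uses the idea behind sample compression [12]: each greedy choice can be described with $O(\log n)$ bits.

**Lemma 3.2.** *If ties are broken by a fixed order, then some $S(b)$ from Lemma 2.1 has $T=\Omega(N/\log n)$.*

Finally, a convexity argument shows that errors grow only additively over long stretches of epochs.

**Lemma 3.3.** *For $\mathcal S_t$ with $t\ge4$, $k\ge2$ and $\varepsilon\le2^{-C\sqrt{k\log k}}$, every run on every $\varepsilon$-perturbation of the $k$-ap has $T\le\log_tn+O(1)$.*

## A Proof of Theorem 1.1

The proof constructs the data together with an intended sequence of gadgets, and then shows that the algorithm must follow that sequence. Lengths are in units of the spacing, so the unperturbed points are $0,\dots,2^k$.

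### A.1 The perturbation

Set
$$K:=1000t,\qquad J:=\lceil1000K/\varepsilon\rceil,\qquad c:=\frac1{J+4K},\qquad h:=Kc,$$
and for $0\le j\le J$ set
$$m_j:=2^k/t^j,\qquad w_j:=jc,\qquad \mu_j:=1-w_j-2h,\qquad E_j:=\{0,c,\dots,w_j\}.$$
Then $h\le\varepsilon/1000$, $w_J=1-4h$, and $\mu_j\ge2h$.

Given a $P$-periodic coloring of $\mathbb Z$, call $i$ *pure* if $i-2,\dots,i+2$ share a color and $\operatorname{dist}(i,P\mathbb Z)\ge4$.

**Lemma A.1.** *For any number $\kappa$ of colors, there exist a power of two $P=O(\kappa^{11})$ and a $P$-periodic coloring, invariant under $i\mapsto-i$, such that for each color, every integer is a sum of two pure integers of that color.*

*Proof.* Color the classes $\{\pm i\}+P\mathbb Z$ independently and uniformly. Fix a color and a residue $s$. At least $P-14$ residues $i$ satisfy the distance condition for both $i$ and $s-i$. Each such candidate involves at most 10 classes, and each class is involved in at most 20 candidates. Hence at least $(P-14)/200$ candidates involve disjoint sets of classes, and each succeeds with probability at least $\kappa^{-10}$. The total failure probability is at most $\kappa P\exp(-(P-14)/(200\kappa^{10}))$, which is below 1 for a suitable $P=O(\kappa^{11})$. □

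Apply the lemma with the colors $0$ and $(j,\pm)$ for $1\le j\le J$. Put $N:=m_J/P$. For $C$ large and $k\ge C/\varepsilon$, this is an integer, satisfies $N\ge2^{k-C/\varepsilon}$, and exceeds any required constant. Fix a pure $a\in(0,P)$ of color 0, and put $a_\nu:=a+(\nu-1)P$ for $1\le\nu\le N$.

The *level-$j$ index* of an integer $p$ is $p_j:=\operatorname{dist}(p,2m_j\mathbb Z)$. It has the same parity, color, and purity as $p$. For $p\notin P\mathbb Z$, let $\tau_j(p)\in\{\pm1\}$ be the slope of $\operatorname{dist}(\cdot,2m_j\mathbb Z)$ at $p$. Given $b\in\{0,1\}^N$, displace the point $p$ as follows.

| Condition | Displacement |
|---|---|
| $p$ is pure of color $(j,+)$ | $(h+c)\,\tau_{j-1}(p)$ |
| $p$ is pure of color $(j,-)$ | $-h\,\tau_{j-1}(p)$ |
| $p_J=a_\nu$ and $b_\nu\equiv a \pmod 2$ | $2h\,\tau_J(p)$ |
| $p_J=a_\nu+1$ and $b_\nu\not\equiv a\pmod 2$ | $-2h\,\tau_J(p)$ |
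| $p=0$ or $p=2^k$ | $2h$ inward |

All other points stay put. The cases are disjoint, since the third and fourth involve only color 0. Call the result $S_0$, and let $S(b):=2^{-k}S_0$.

A *zigzag* is a continuous function with slopes alternating between $1$ and $-1$, starting with $1$. Let $\Phi_j$ be the zigzag that starts as the identity and turns at $\nu m_j+w_j/2$ for $1\le\nu<t$. For the class $\mathcal S_t$, put $\Gamma_j:=\Phi_j$. For $\mathcal N$, let $\Gamma_j$ be $\Phi_j$ with its values clipped to $[w_j+2h,\,m_j-2h]$.

Define $S_j:=\Gamma_j(S_{j-1})$. The points of $S_j$ with level-$j$ index $i$ form the *cluster* $C_i$, which has label $i\bmod2$. It is *interior* if $0<i<m_j$.

**Lemma A.2.** *The following hold for $S_j$, $0\le j\le J$.*

*(a) If $i$ is pure of color $(l,\pm)$ with $l\le j$, then $C_i-i=(E_{j-1}-h)\cup(E_{j-1}+h+c)$. Every other interior cluster is $i+E_j+v$ with $|v|\le2h$. Here $v=0$ if $\operatorname{dist}(i,P\mathbb Z)\le2$, while $v=h+c$ or $v=-h$ if $i$ is pure of color $(j+1,+)$ or $(j+1,-)$, respectively.*

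*(b) $C_0\subseteq[0,w_j+2h]$ and $C_{m_j}\subseteq[m_j-2h,\,m_j+w_j/2]$. For $\mathcal N$, these clusters are the single locations $w_j+2h$ and $m_j-2h$. For $\mathcal S_t$, one has $2h\in C_0$ and $\max C_{m_j}\ge m_j+w_j/2-2h$.*

*(c) The clusters are ordered by index, and $\operatorname{gap}(S_j)=\mu_j$. This gap is attained between any two consecutive multiples of $P$ in $[0,m_j]$.*

*Proof.* Parts (a) and (b) hold for $j=0$; proceed by induction. A cluster of $S_{j-1}$ whose index is not a multiple of $m_j$ lies in one affine piece of $\Phi_j$ and is not clipped. An offset $o$ from its index stays $o$ on an increasing piece and becomes $w_j-o$ on a decreasing piece. Every new interior cluster receives both kinds of contribution. Moreover,
$$w_j-E_{j-1}=E_{j-1}+c,\qquad E_{j-1}\cup(E_{j-1}+c)=E_j.$$

For $j\le l$ one has $\tau_l(p)=\tau_j(p)\tau_l(p_j)$. An initial displacement $u\tau_l(p)$ therefore translates the whole level-$j$ cluster $C_i$ by $v=u\tau_l(i)$. For the colors $(j,\pm)$, the two kinds of contribution instead give the union in (a). At each later level, the reflected offset set is the old one shifted by $c$, so this form persists. This proves (a).

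The clusters at turning points have offsets $E_{j-1}$. Under $\Phi_j$, an offset $o$ there goes to $m_j+\min\{o,w_j-o\}$ at a peak and to $\max\{o,w_j-o\}$ at a trough. The left end cluster is fixed, and a point $m_{j-1}+o$ of the right end cluster goes to $w_j-o$. These formulas, followed by clipping in the case of $\mathcal N$, give (b).

For (c), undisplaced neighbors are $1-w_j$ apart, and displacing only one costs at most $2h$. If both are displaced, they are pure of the same nonzero color. Then either they have the same $v$, or each protrudes by $h$. The two end gaps are at least $\mu_j$ by (b). Finally, each block between multiples of $P$ contains a cluster displaced by $\pm2h$ whose neighbors are undisplaced. □

### A.2 Overlaying two affine pieces

Let $M$ be large. Call affine maps $A$ and $B$, with slopes $\lambda$ and $-\lambda'$ on intervals $I$ and $I'$, an *$M$-overlay* if $\lambda,\lambda'\ge0.99$, both intervals have length at least $0.99M$, and $A(I)\cup B(I')$ lies in an interval of length $1.01M$. Necessarily $\lambda,\lambda'\le1.03$. The *depth* of a point in an interval is its distance from the complement.

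**Lemma A.3.** *Let $z_i:=i+\zeta$ for a fixed real $\zeta$. Suppose an $M$-overlay satisfies $|A(z_i)-B(z_{i'})|\ge0.98$ whenever $i-i'$ is odd and $z_i,z_{i'}$ have depth at least 2 in $I,I'$. Then there are an integer $r$ and a set $X$ of at least $0.9M$ consecutive integers such that, for $i\in X$, the points $z_i,z_{2r-i}$ have depth at least 5 in $I,I'$ and*
$$|A(z_i)-B(z_{2r-i})|\le0.05.$$

*Proof.* The two images share an interval of length at least $0.95M$. Let $X$ consist of those $i$ for which $A(z_i)$ has depth at least 10 in it. The values $B(z_{i'})$ with $i-i'$ odd have spacing at most $2.06$. So $A(z_i)$ is within $0.05$ of the midpoint $B(z_{i^*})$ of two consecutive ones, where $i^*\equiv i\pmod2$. Since $|\lambda-\lambda'|\le0.04$, it follows that $(i+1)^*=i^*-1$. Thus $i+i^*$ is an even constant. □

Through the end of Appendix A.3, fix $1\le j\le J$ and write
$$S:=S_{j-1},\qquad M:=m_j,\qquad w:=w_j,\qquad\mu:=\mu_j,\qquad z_i:=i+w/2.$$
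Clusters are those of $S$. By Lemma A.2, an interior cluster $C_i$ has its extremes within $3h$ of $i$ and $i+w$, and has a point within $3h$ of $z_i$. Its consecutive points are less than $\mu$ apart: a spacing above $c$ is at most $3h$, and occurs only if $w_{j-2}<2h$, in which case $\mu>1/2$. Also, adjacent clusters are at most $5\mu$ apart, and consecutive points of $S$ are at most 2 apart.

**Lemma A.4.** *Let $A,B$ be an $M$-overlay with $I,I'$ inside the convex hull of $S$. Suppose $|A(x)-B(x')|\ge\mu$ for all differently labeled data points $x\in I$ and $x'\in I'$. Put $\delta:=(\lambda+\lambda')/2-1$. Then $\delta\ge0$, $|\lambda-\lambda'|\le4\delta/M$, and the lines $A$ and $B$ cross within $2t\delta$ of $z_r$ for some integer $r$.*

*Proof.* Take $i,i'$ as in the hypothesis of Lemma A.3. Consecutive points of $A(C_i)$, and of $B(C_{i'})$, are less than $2\mu$ apart. Neither set can therefore have a point in the hull of the other, so their hulls are at least $\mu$ apart. It follows that $A(z_i)$ and $B(z_{i'})$ are in the same order as these hulls, at distance at least
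$$\mu+(\lambda+\lambda')(w/2-3h)\ge0.99-9h\ge0.98.$$
Take $r$ and $X$ from Lemma A.3, and define
$$\rho(y):=2r+w-y,\qquad \Delta(y):=B(\rho(y))-A(y),\qquad y_i:=i+(1+w)/2.$$

Let $i,i+1\in X$. Suppose first that $i$ and $2r-1-i$ are pure of color $(j,+)$. The maxima $x,x'$ of their clusters satisfy $x=y_i-\mu/2$ and $\rho(x')=y_i+\mu/2$. By the ordering just established,
$$\mu\le B(x')-A(x)=\Delta(y_i)+(1+\delta)\mu.$$
Suppose instead that $i+1$ and $2r-i$ are pure of color $(j,-)$. The minima $x,x'$ of their clusters satisfy $x=y_i+\mu/2$ and $\rho(x')=y_i-\mu/2$, whence
$$\mu\le A(x)-B(x')=-\Delta(y_i)+(1+\delta)\mu.$$

By Lemma A.1, each situation occurs among any $P$ consecutive values of $i$. As $\Delta$ is affine, $-\delta\mu\le\Delta\le\delta\mu$ on an interval of length $M/2$. This gives $\delta\ge0$ and bounds the slope $\lambda'-\lambda$ of $\Delta$ as claimed. The fixed point $z_r$ of $\rho$ is within $(tM+1)/2$ of that interval, so $|B(z_r)-A(z_r)|\le3t\delta$. Dividing by $\lambda+\lambda'\ge2$ locates the crossing. □

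### A.3 Every epoch is forced

**Lemma A.5.** *If a gadget $g$ satisfies $q(g(S))\le q(S_j)$, then on $S$ it equals $\Gamma_j$ followed by an invertible affine map.*

*Proof.* Scale $g$ so that $\operatorname{gap}(g(S))=\mu$. Then
$$\operatorname{diam}g(S)\le D:=\operatorname{diam}S_j\le M+1/2.$$
Within the hull of $S$, trim each affine piece of $g$ to the hull of its data, losing length at most 4. Call a piece *long* if its trimmed length is at least $2P+4$. By Lemma A.2(c), a long piece contains differently labeled points at distance $\mu+c$. Its absolute slope is therefore at least $\mu/(\mu+c)\ge(1+1/(2K))^{-1}$. Consequently:

$(*)$ The long pieces in any interval of monotonicity have total length at most $M(1+1/K)$.

**The class $\mathcal S_t$.** The hull of $S$ has length at least $tM-2$. By $(*)$, there are exactly $t$ pieces, each of length at least $0.99M$, and they alternate in direction. Apply Lemma A.4 to each adjacent pair, obtaining integers $r_1<\dots<r_{t-1}$, and let $\delta\ge0$ be the largest of the resulting values of $\delta$.

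All absolute slopes are $1+\delta+O(\delta/M)$, and the breakpoints are $z_{r_\nu}+O(\delta)$. Let $\Psi$ be the zigzag turning at the points $z_{r_\nu}$. Up to sign and an additive constant, $g=(1+\delta)\Psi+O(\delta)$ on $S$.

Put $r_0:=0$ and $r_t:=tM$. There are data within $3h$ of every turning point, and Lemma A.2(b) handles the two ends, so
$$\operatorname{diam}\Psi(S)\ge\max_\nu(r_{\nu+1}-r_\nu)-6h\ge M-6h.$$
Since $M$ is large,
$$M+1/2\ge D\ge\operatorname{diam}\Psi(S)+\delta M/2.$$
This forces $r_\nu=\nu M$ for all $\nu$. Then $\Psi=\Phi_j$ up to a constant, so $\operatorname{diam}\Psi(S)=D$ and $\delta=0$, as required.

**The class $\mathcal N$.** Write $g=\sigma_{\rm R}\circ g_0$. The function $g_0$ has three successive slopes $\alpha,\beta,\gamma$, where either one of them is zero or $\beta=\alpha+\gamma$. In particular, $g$ changes direction at most once, as noted in [1]. An interval on which $g$ is constant meets at most one cluster.

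*Step 1: two main pieces.* By $(*)$, there are two intervals of monotonicity, each containing long pieces of total length at least $0.999M$. If one of them contains two long pieces, then $\beta=\alpha+\gamma$ and the outer of the two has absolute slope at least $1.99$. The inner and outer lengths $\ell,\ell'$ then satisfy
$$\ell+\ell'\ge0.999M,\qquad0.999\ell+1.99\ell'\le M+1,$$
so $\ell\ge0.99M$. In all cases, $g$ has two *main* pieces forming an $M$-overlay. Replace $g$ by $-g$ if needed, so that the left one, $A$, is increasing.

By Lemma A.4, $A$ and $B$ cross at a point $x_0$ within $4\delta\le0.12$ of some $z_r$. After adding a constant to $g$,
$$\Lambda:=\min\{A,B\}=(1+\delta)\Psi+O(\delta)\ \text{ on }S,\qquad\text{where }\Psi(x):=\min\{x,2r+w-x\}.$$

*Step 2: the other pieces.* Extend the main pieces maximally, and let $Z$ be the closed interval between them. The slopes of $g$ on $Z$ are $0$ or $\lambda-\lambda'$, hence at most $0.04$ in absolute value. Adjacent clusters are at most $5\mu$ apart, so $Z$ meets at most one cluster.

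The slope bound also shows that $x_0\in Z$, and that the parts of $Z$ on the two sides of $x_0$ have lengths within a factor 2. If $Z$ met a cluster other than $C_r$, one part would have length at least $0.37$ and the other at least $0.18$. Then $Z$ would also contain the point of $C_r$ near $z_r$, which is impossible. So $Z$ can meet only $C_r$.

On the outer side of each main piece, $g$ continues monotonically. It may have a *steep* piece of absolute slope $\lambda+\lambda'$, and it may end in a constant ray. Such a ray meets no interior cluster. Hence $g\le\Lambda$ on the interior clusters, with equality on $C_{r\pm1}$.

*Step 3: the diameter.* Put $v_-:=g(\max C_{r-1})$ and $v_+:=g(\min C_{r+1})$. Since $g$ rises and then falls, the gap condition gives $g\ge\min\{v_-,v_+\}+\mu$ on $C_r$. It also places the end clusters at least $\mu$ below $g(\min C_1)$ and $g(\max C_{2M-1})$, respectively.

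The values of $\Psi$ at $\max C_{r-1}$ and $\min C_{r+1}$ are at least $r-1+w-3h$. Its values at $\min C_1$ and $\max C_{2M-1}$ are $1$ and $2r-2M+1+c$. Since $D=M-2+w+2\mu$,
$$D\ge\operatorname{diam}g(S)\ge D+|r-M|-4h+\delta M/2.$$
Thus $r=M$ and $\delta\le8h/M$.

The clusters $C_{M\pm1}$ are undisplaced, so $|v_+-v_-|\le c+O(\delta)<\mu$. The gap condition then improves the bound on $C_M$ to $g\ge v_++\mu$. As $\Psi(\min C_{M+1})=M-1+w$,
$$D\ge\operatorname{diam}g(S)\ge(v_++\mu)-(g(1)-\mu)\ge D+\delta M/2.$$
Hence $\delta=0$, $\Lambda=\Phi_j$, and all these inequalities are equalities. In particular $g=M-2h$ on $C_M$, $g(1)=1$, and $g=w+2h$ on $C_0$.

*Step 4: identification.* Now $g<\Lambda$ on $C_M$ and $g>\Lambda$ on $C_0$, so $g$ has constant pieces at two different heights. The outer ReLU accounts for only one height. Therefore the third piece of $g_0$ is constant, and there is no steep piece. Thus $g=\Phi_j$ on every interior cluster other than $C_M$.

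On $C_{2M}$, the value of $g$ is at most $1+c-\mu<1$ and is at least $\mu$ away from $g(1)=1$. It is therefore at most $1-\mu=w+2h$, and the diameter bound forces equality. So $g=\Gamma_j$ on $S$. □

### A.4 Proof of Theorem 1.1

*Proof of Lemma 2.1.* Both kinds of class are closed under affine changes of the input and positive scaling of the output. Each contains a gadget that maps $S_{j-1}$ to an affine copy of $S_j$ spanning $[0,1]$. This is clear for $\mathcal S_t$. For $\mathcal N$, in the notation above, the data satisfy
$$M-2h-\Gamma_j(x)=\sigma_{\rm R}\big(D-\sigma_{\rm R}(x-w-2h)+2\sigma_{\rm R}(x-M-w/2)\big).$$

Every feasible gadget has $Q_1$ at least the value of $q$ on its image, with equality only if that image spans $[0,1]$. By Lemma A.5 and induction, $F_j(S(b))$ is therefore one of the two affine copies of $S_j$ spanning $[0,1]$, for every $j\le J$. The extremes of $S_J$ do not depend on $b$.

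If $b_\nu\equiv a\pmod 2$, the maximum of $C_{a_\nu}$ at level $J$ is $a_\nu+w_J+2h=a_\nu+1-2h$. Otherwise, the minimum of $C_{a_\nu+1}$ is this same number. In both cases the point has label $b_\nu$. Let $\xi_\nu$ be its rescaled position. □

*Proof of Theorem 1.1.* The objective after epoch $j\le J$ is $q(S_j)=(m_j+O(1))/\mu_j$. This decreases in $j$, since $\mu_{j-1}/\mu_j\le1+1/(2K)$. For $\mathcal N$, rescaling $\Gamma_j$ gives $f_{\rm m}$ or $1-f_{\rm m}$ up to $O(1/m_j)$.

There are $2^{O(W\log W)}$ ReLU architectures with at most $W$ parameters, each of VC dimension $O(W^2)$ [11]. Let $W$ be a sufficiently small constant times $\sqrt N$. By Sauer's lemma, these networks together realize at most $2^{N/100}$ labelings of $(\xi_\nu)$, and likewise of $(1-\xi_\nu)$. A Hamming ball of radius $N/3$ has at most $2^{0.92N}$ elements. So some $b$ differs from all these labelings in more than $N/3$ places.

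On $S(b)$, every such network $g$ has $\mathcal R_{\rm z}(g\circ F_J)\ge N/(3n)$. Repeating one preimage of each marked point $\lceil n/N\rceil$ times leaves $Q_1$ unchanged and makes these points at least half the sample, which gives error at least $1/6$. Enlarging $C$ completes the proof. □

## B Proof of Theorem 1.2

### B.1 Fitting arbitrary data on the line

*Proof of Lemma 3.1.* Scale the current data to have gap 1 and diameter $q$. If no threshold separates them, there are at least three runs of equal labels. Let $x_1$ be the last point of the first run, and let $x_2,x_3$ be the first points of the second and third runs. With $\alpha:=(x_3-x_2)/(x_2-x_1)$, put
$$g(x):=\sigma_{\rm R}\big(x_3-x_2-\alpha\sigma_{\rm R}(x-x_1)+(\alpha+1)\sigma_{\rm R}(x-x_2)\big).$$
This gadget lies in $\mathcal N\cap\mathcal S_4$. It sends the first run to $g(x_3)$ and equals $x-x_2$ on the remaining data. After rescaling it has $Q_1\le q-1$. The greedy gadget is at least as good, so each epoch lowers $q$ by at least 1.

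Now let $t\ge16$ and let $q$ be large. Cut the hull into half-open windows of length $\ell:=\lfloor(\log_2q)/20\rfloor$, and cut each window into cells of length $1/10$. Each cell is empty or carries one label. Since $3^{10\ell}<\lfloor q/\ell\rfloor$, two windows have the same pattern.

Overlay these two windows and stretch them by $10/9$, which keeps the gap at least 1. Place the other three parts of the data beside them, with unit spaces between parts. Linear interpolation turns this into a continuous map with at most nine pieces, under which the data have diameter at most $q-8\ell/9+3$. Thus each epoch lowers $q$ by $\Omega(\log q(S))$ until $q\le\sqrt{q(S)}$, after which the first bound applies. □

### B.2 Counting greedy choices

*Proof of Lemma 3.2.* Parametrize $\mathcal N$ by its weights, and $\mathcal S_t$ as an affine function plus $t-1$ ReLUs. Fix a set $U\subset\mathbb R$ of size at most $2n$. For $x\in U$, the value $g_\theta(x)$ is one of $O(1)$ polynomials of bounded degree in $\theta$, selected by the signs of $O(1)$ others. Collect the selecting polynomials, together with those comparing possible values to $0$, to $1$, and to each other, and those comparing possible differences. These $O(n^4)$ polynomials of bounded degree in $O(1)$ variables realize $n^{O(1)}$ sign patterns [11, 13].

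Let $\theta$ be the algorithm's choice on some labeled subset of $U$. All parameters with the sign pattern of $\theta$ are feasible, and their gap equals $g(x)-g(x')$ for one common pair $x,x'\in U$. So $\theta$ is the first maximizer of this difference among those parameters. It is determined by the pattern and the pair, which leaves $n^{O(1)}$ possibilities.

The sets $S(b)$ together use at most $2n$ locations. By induction, runs of at most $T$ epochs therefore produce $n^{O(T)}$ gadget sequences. No run stops by epoch $J$. Hence a completed sequence determines $b$, given the orientation in Lemma 2.1 and one of $O(N)$ threshold labelings of the marked points. If every run stops within $T$ epochs, then $2^N\le n^{O(T)}$. □

### B.3 Fitting very small perturbations

Call data *$(m,R)$-regular* if, after an affine change of variable, each point is within $R$ of an integer *index* in $[0,m]$, every such index occurs, and labels alternate with the index.

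**Lemma B.1.** *For the class $\mathcal S_t$ there are constants $\gamma,R_*>0$ with the following property. Let $S$ be $(m,R)$-regular with $m^{-1/2}\le R\le R_*$, and put $s:=\lfloor\gamma\log(1/R)\rfloor$. After $s$ epochs the data are $(m',O(sR))$-regular, where $m/t^s\le m'\le(1+O(s^2R))\,m/t^s$.*

*Proof.* The symbols $m_j$ are reused here. The following description of $F_j$ is maintained, up to an affine change of its output. The hull of $S$ is partitioned into intervals $\pi$, called *strands*, on which
$$F_j=(\mathrm{id}+d_\pi)\circ\iota_\pi,\qquad\iota_\pi(x)=\pm x+\text{an integer},\qquad d_\pi\text{ affine}.$$
The maps $\iota_\pi$ assign new indices to the data. These fill $\{0,\dots,m_j\}$, with alternating labels. Each strand attains every index in $[\eta_jm_j,(1-\eta_j)m_j]$, and $|d_\pi|\le\omega_j$ on $[-1,m_j+1]$. Initially $m_0=m$ and $\eta_0=\omega_0=0$.

Put $\theta:=\omega_j+R$ and $M:=m_j/t$. Assume that $\theta$ and $\eta_j$ are small and that $M\ge1/R$; this is verified at the end.

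*The new strands.* The current data are $(m_j,\theta)$-regular. A zigzag turning at multiples of $\lceil M\rceil$ shows that the next epoch achieves
$$q\le(M+2)/(1-2\theta).\tag{1}$$
Scale the greedy gadget to gap 1. Any piece of length at least 4 within the hull has absolute slope at least $1/(1+2\theta)$. By (1), there are exactly $t$ pieces, alternating in direction, with lengths $M(1+O(\theta))$ and absolute slopes $1+O(\theta)$.

Lemma A.3 with $\zeta=0$ applies to each adjacent pair of trimmed pieces. If $x_0$ is their breakpoint, then
$$A(i)-B(2r-i)=(\lambda-\lambda')(i-x_0)+2\lambda'(r-x_0).$$
The left side is at most $0.05$ in absolute value on $X$, so $|\lambda-\lambda'|\le0.12/M$ and $|r-x_0|<0.1$.

Let $\Psi$ be the zigzag turning at these integers $r$, translated to have minimum 0 on $[0,m_j]$. Split the strands at the preimages of the breakpoints, and compose each $\iota_\pi$ with the corresponding affine branch of $\Psi$. Each new index is then $\Psi$ of the old index, and
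$$M\le m_{j+1}\le M(1+O(\theta)),\qquad\eta_{j+1}=O(\eta_j+\theta),$$
where one may take $\eta_{j+1}\ge R$.

*The new errors.* Normalize the output so that $d_\pi=0$ on one new strand. All the new $d_\pi$ have slope $O(1/M)$, and the gap is $G\ge1-O(\theta)$. For two strands and indices $i,i+1$ in the common range, put $e:=d_\pi(i)-d_{\pi'}(i)$. Comparing index $i$ on each strand with index $i+1$ on the other gives $|1\pm e|\ge G-O(R)$. Hence either
$$|e|\le1-G+O(R)\tag{2}$$
or $|e|\ge1.9$.

For strands from the same or adjacent pieces, $|e|\le1/2$ somewhere, by the alignment above. Since $e$ changes by $O(1/M)$ per index, (2) holds throughout the common range. Summing over at most $t$ pieces gives $|e|=O(\theta)$ for all pairs of strands, so (2) holds for all pairs.

In particular the diameter is at least $M-1$, and (1) gives $G\ge1-2\theta-O(R)$. By (2) and affine extrapolation, on all of $[-1,m_{j+1}+1]$,
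$$|d_\pi-d_{\pi'}|\le(2\omega_j+O(R))(1+O(\eta_{j+1})).$$
Let $d^*$ be the affine function equal to $(\max_\pi d_\pi+\min_\pi d_\pi)/2$ at both endpoints of this interval. By convexity, each $|d_\pi-d^*|$ is at most half the above bound throughout. Composing the output with $(\mathrm{id}+d^*)^{-1}$ yields
$$\omega_{j+1}\le(\omega_j+O(R))(1+O(\eta_{j+1})).$$

As long as the $\eta_j$ are at most $\sqrt R$ and $j\le s$, these recurrences give $\omega_j=O(jR)$ and $\eta_{j+1}\le C^{j+1}R$. For small $\gamma$ and $R_*$, the latter is again at most $\sqrt R$, and $M\ge m/t^s\ge1/R$. This closes the induction. Multiplying the bounds on $m_{j+1}/m_j$ gives the claim about $m'$. □

*Proof of Lemma 3.3.* By Lemma 3.1, one may assume $k$ is large. Start with $m=2^k$ and $R=\bar\varepsilon:=2^{-C\sqrt{k\log k}}$. Apply Lemma B.1 in stages while $R\le R_*$, each time replacing $R$ by
$$\max\{C_1sR,\ (m')^{-1/2}\},$$
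where $C_1\ge2$ bounds the constant in that lemma.

While $R\le\sqrt{\bar\varepsilon}$, each stage lasts $\Omega(\log(1/\bar\varepsilon))$ epochs, so there are $O(k/\log(1/\bar\varepsilon))$ such stages. When the first term attains the maximum, a stage multiplies $R$ by $O(k)$. For large $C$, the product of these factors is at most $\bar\varepsilon^{-1/2}$. The second term therefore takes over before the first can exceed $\sqrt{\bar\varepsilon}$.

Once $R=m^{-1/2}$, this identity persists, because $t^{s/2}\ge2C_1s$ when $R_*$ is small. Hence the stages stop only when $m=O(1)$. The data are then $(m,1/4)$-regular, and Lemma 3.1 finishes in $O(1)$ further epochs.

Since $R$ at least doubles in each stage, the sum of $s^2R$ over the stages is $O(1)$. After $j$ epochs in total, $1\le m=O(2^k/t^j)$, and so $j\le\log_tn+O(1)$. □

### B.4 Proof of Theorem 1.2

Each gadget is a ReLU network with $O(1)$ parameters, so the $\Omega(\sqrt n)$ bound follows from Theorem 1.1. The $\Omega(n/\log n)$ bound is Lemma 3.2, since $N=\Omega(n)$ for fixed $\varepsilon$. The upper bounds follow from Lemma 3.1 and $q(S)\le2^k/(1-2\varepsilon)$. The final statement is Lemma 3.3. □
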